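# Necessary and Sufficient Optimality Conditions for Higher Order Polyhedral Differential Inclusions Admitting a Trajectory without New Contacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convex Bolza problem with fixed initial values and free right endpoint for an $s$-th order polyhedral differential inclusion (*PDFI*) in $\mathbb R^n$ with constant coefficients. Demir Sağlam and Mahmudov proved that conditions of Euler–Lagrange type are sufficient for trajectories interior to the domain of the inclusion. We extend these conditions by admitting measures that are locally finite on $(0,T]$, appending at most $n$ equations valid on all feasible trajectories, and imposing a transversality condition at $t=0$. The extended conditions are sufficient for every feasible trajectory. They are also necessary, in normal form, provided that along some feasible $C^s$ trajectory no inequality becomes active after having been strict. This hypothesis is equivalent to the absence of abnormal multipliers. Whenever it fails, the normal conditions fail for a problem with two auxiliary variables. It holds for every feasible initial value on short intervals, and on every interval if the domain is viable or the motion starts from an equilibrium. These cases require no Slater or inward pointing condition.

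2020 *Mathematics Subject Classification*. Primary 49K21; Secondary 49K15, 34A60, 90C05.

*Keywords*. Polyhedral differential inclusion, Euler–Lagrange conditions, normality, viability, transversality.

## 1. Introduction

We consider the following problem, labeled (*PC*):

$$\text{minimize}\quad J(x)=\int_0^T f(z_x(t),t)\,dt+\varphi_0(z_x(T)) \tag{1}$$

subject to

$$x^{(s)}(t)\in F(z_x(t))\ \text{ a.e. } t\in[0,T],\qquad z_x(0)=\theta, \tag{2}$$

$$F(z)=\{v\in\mathbb R^n: Pz-Qv\le d\}. \tag{3}$$

Here $z_x=(x,x',\dots,x^{(s-1)})\in\mathbb R^N$ with $N=ns$, and $P=(P_0\ \cdots\ P_{s-1})$. The matrices $P_k$ and $Q$ are $m\times n$, and $d\in\mathbb R^m$. An *arc* is a function of class $W^{s,1}$, and a *feasible trajectory* is an arc satisfying (2). The *slack* of an arc is
$$\sigma[x]=d-Pz_x+Qx^{(s)}.$$
We put $A(z_1,\dots,z_s)=(z_2,\dots,z_s,0)$ and $Bv=(0,\dots,0,v)$, so that $z_x'=Az_x+Bx^{(s)}$.

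Throughout, $\varphi_0$ and $f(\cdot,t)$ are finite convex functions, $f(z,\cdot)$ is integrable for each $z$, and a feasible trajectory exists. The sets $F(z)$ may be unbounded or empty, so (3) covers state constraints, mixed constraints and equalities.

Sufficient conditions for such problems have been derived by Mahmudov's method of discrete approximations [12], [13]. Demir Sağlam and Mahmudov [6, Theorem 4.1] treat $T=1$ and polyhedral costs, with $f$ depending on $(x,t)$. They prove that a trajectory $\tilde x$ interior to $\operatorname{dom}F$ is optimal if there are functions $x^*$ and $\lambda\ge0$ such that

$$(-1)^s x^{*(s)}\in\sum_{k=0}^{s-1}(-1)^kP_k^*\lambda^{(k)}+\partial f(\tilde x,t),\qquad x^*=Q^*\lambda, \tag{4}$$

and complementary slackness and terminal transversality hold. The later papers [14], [20] also give sufficient conditions, together with duality results.

Necessity is well understood in the interior of the domain, where $F$ is Lipschitz [18]. On the boundary one uses adjoint arcs of bounded variation, as in Rockafellar's convex theory [16]. Normality is then usually obtained from strict feasibility or an inward pointing condition. If the initial point lies on the boundary, the conditions may degenerate, and controllability assumptions are imposed to prevent this [1], [2], [8]. For one nonregular mixed constraint, Dmitruk and Osmolovskii [7] prove a minimum principle that may be abnormal, and Becerril and Cortez [3] give sufficient conditions for nondegeneracy and normality. Shindin and Weiss [17, Theorem 4.1] remove the Slater condition for continuous linear programs whose unknown is a nondecreasing function subject to a constant system of inequalities with affine right-hand side.

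We show that normality in (*PC*) is governed exactly by the following condition of *no new contacts*.

> **(H)** There is a feasible trajectory $x^0\in C^s$ such that, for every $i$ and all $0\le r<t\le T$, the inequality $\sigma_i[x^0](r)>0$ implies $\sigma_i[x^0](t)>0$.

This trajectory may start on the boundary and remain there. Under (H), Theorem 4.1 gives necessary and sufficient conditions for arbitrary feasible trajectories. Theorems 4.1 and 4.2 also establish the sharpness of (H). By Corollary 4.4, (H) is automatic in three cases:

- $T$ is small, for any $F$ and any feasible $\theta$;
- $\operatorname{dom}F$ satisfies Nagumo's tangency condition, for any $T$ and any $\theta\in\operatorname{dom}F$;
- $\theta$ is an equilibrium, for any $F$ and any $T$.

To our knowledge, neither the criterion nor these characterizations of optimality were known. They cannot be obtained with finite measures, as the examples show. Unlike the nonlinear results cited above, our proofs depend on the constraints being linear with constant coefficients.

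The material is arranged in the following way.

In Section 2, linear programming over the field of rational functions identifies the hidden equalities of (2) and produces an analytic reference arc.

In Section 3, we introduce the adjoint system and compare feasible trajectories with this arc by delaying them in time.

In Section 4, we prove the main theorem and its consequences, including a converse to the theorem of [6].

Section 5 contains examples.

## 2. Linear Programming over Rational Functions and the Reference Arc

Let $\mathbb R(\mu)$ be the field of real rational functions, ordered by their signs for large $\mu$. The Farkas lemma, linear programming duality and attainment at vertices hold over every ordered field. Linear programming over $\mathbb R(\mu)$ goes back to Jeroslow [11]. Heemels, Schumacher and Weiland [9] used rational Laplace transforms in a similar way to construct local solutions of complementarity systems.

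**Lemma 2.1.** *There are a partition $\{1,\dots,m\}=I\cup E$ and an arc $\bar x$, analytic on $\mathbb R$, with $z_{\bar x}(0)=\theta$. They depend only on $P,Q,d,\theta$ and have the following properties, where $\bar\sigma=\sigma[\bar x]$.*

*(i) For $i\in E$, $\bar\sigma_i\equiv0$. For $i\in I$, $\bar\sigma_i(t)=c_it^{k_i}+O(t^{k_i+1})$ as $t\to0$, with $c_i>0$ and $0\le k_i\le N$.*

*(ii) If $x$ is feasible on some interval $[0,T']$, then $\sigma_i[x]=0$ a.e. on $[0,T']$ for all $i\in E$.*

*Proof.* For $\xi\in\mathbb R(\mu)^n$ define $\zeta$ and $S(\xi)$ by

$$(\mu-A)\zeta=\mu\theta+B\xi,\qquad S(\xi)=d-P\zeta+Q\xi. \tag{5}$$

Thus $S(\xi)=a+W\xi$ with rational $a$ and $W$. Put $\mathcal P=\{\xi:S(\xi)\ge0\}$, and write $\mathcal Lg=\mu\int_0^\infty e^{-\mu t}g(t)\,dt$.

Let $x$ be feasible on $[0,T']$. Extend it by $x^{(s)}=0$ for $t>T'$, and put $\xi_x=\mathcal Lx^{(s)}$. By dominated convergence, $\xi_x=o(\mu)$ as $\mu\to+\infty$. The extension is a polynomial for $t>T'$, so

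$$a+W\xi_x=\mathcal L\sigma[x]=\mu\int_0^{T'}e^{-\mu t}\sigma[x]\,dt+O(e^{-\mu T'}). \tag{6}$$

In particular, $\langle y,a+W\xi_x\rangle\ge-o(1)$ for every $y\ge0$ in $\mathbb R(\mu)^m$.

If $\mathcal P$ were empty, the Farkas lemma would give $y\ge0$ with $W^*y=0$ and $\langle y,a\rangle=-1$, contradicting this estimate. Let $\xi^0$ minimize $\|\xi\|_\infty$ over $\mathcal P$. Duality gives $y\ge0$ with $\|W^*y\|_1\le1$ and $\|\xi^0\|_\infty=-\langle y,a\rangle$. Therefore
$$\|\xi^0\|_\infty\le\|\xi_x\|_\infty+o(1)=o(\mu).$$
Being rational, $\xi^0$ is bounded at infinity.

Let $E$ consist of the indices $i$ for which $S_i$ vanishes on $\mathcal P$, and let $I$ be its complement. For $i\in E$, apply duality to $\max_{\mathcal P}S_i=0$. This gives $y\ge0$ with $y_i\ge1$, $W^*y=0$ and $\langle y,a\rangle=0$. Multiplying (6) by $y$, we obtain, for some $C,q$ and all large $\mu$,
$$\int_0^{T'}e^{-\mu t}\sigma_i[x]\,dt\le C\mu^qe^{-\mu T'}.$$
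Hence $\int_0^r\sigma_i[x]\,dt\le C\mu^qe^{-\mu(T'-r)}\to0$ for each $r<T'$. This proves (ii).

For $i\in I$ choose $\xi^1\in\mathcal P$ with $S_i(\xi^1)>0$. If the integer $q$ is large, the point $(1-\mu^{-q})\xi^0+\mu^{-q}\xi^1$ of $\mathcal P$ has norm at most some real number $M$, and $S_i>0$ there. Thus $S_i$ is positive at a vertex of $\mathcal P\cap\{\|\xi\|_\infty\le M\}$.

At this vertex, $(\zeta,\xi)$ is the unique solution of the first $N$ equations in (5) and $n$ further equations with real constant coefficients. The determinant of this system is a polynomial of degree at most $N$. By Cramer's rule, $S_i\ge c\mu^{-N}$ at the vertex, for some real $c>0$.

Let $\bar\xi$ be the mean of these vertices over $i\in I$, or $\xi^0$ if $I$ is empty. Since $\bar\xi$ is rational and bounded at infinity, $\bar\xi=\mathcal L\bar v$ for a real exponential polynomial $\bar v$. Define $\bar x$ by $\bar x^{(s)}=\bar v$ and $z_{\bar x}(0)=\theta$. Then
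$$S(\bar\xi)=\mathcal L\bar\sigma=\sum_{k\ge0}\bar\sigma^{(k)}(0)\mu^{-k}$$
for large $\mu$, and (i) follows. □

Fix any arc $\bar x$ with these properties and write $\bar z=z_{\bar x}$. Choose $t_0>0$ so that, for $i\in I$ and $0<t\le t_0$,

$$\bar\sigma_i(t)\ge\tfrac12c_it^{k_i},\qquad\text{and}\qquad \bar\sigma_i'(t)\ge\tfrac12c_it^{k_i-1}\ \text{ if }k_i\ge1. \tag{7}$$

The arc $\bar x$ is feasible on $[0,t_0]$, though it need not be feasible on $[0,T]$.

The next lemma applies the invariant subspace algorithm of geometric control theory [19] to the equalities indexed by $E$.

**Lemma 2.2.** *There are a subspace $U\subset\mathbb R^n$, an $n\times N$ matrix $G$ and a vector $\omega$ with the following properties, where $\Pi$ is the orthogonal projector onto $U^\perp$.*

*(i) Every arc with $\sigma_i[x]=0$ a.e. for all $i\in E$ satisfies*
$$\Pi(x^{(s)}-Gz_x)=\omega\quad\text{a.e.} \tag{8}$$

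*(ii) If $w$ is continuous with values in $U$, $h^{(s)}=Gz_h+w$ and $z_h(0)=0$, then $(Pz_h-Qh^{(s)})_i=0$ for $i\in E$.*

*Proof.* Put $\pi(z,v)=z$ and define affine subspaces
$$\mathcal G_0=\{(z,v):(Pz-Qv)_i=d_i,\ i\in E\},\qquad \mathcal G_{j+1}=\{(z,v)\in\mathcal G_j:Az+Bv\in L_j\},$$
where $L_j$ is the linear subspace parallel to $\pi\mathcal G_j$. If $(z_x,x^{(s)})\in\mathcal G_j$ a.e., then $z_x(t)\in\pi\mathcal G_j$ for all $t$, and so $z_x'\in L_j$ a.e. By induction, every arc in (i) lies a.e. in each $\mathcal G_j$. Since $\bar x$ is such an arc, the sequence stabilizes at a nonempty affine subspace $\mathcal G$.

Let $\mathcal G'$ be the parallel linear subspace and $L=\pi\mathcal G'$. We have $Az+Bv\in L$ on $\mathcal G$, and hence on $\mathcal G'$. Put $U=\{v:(0,v)\in\mathcal G'\}$, and choose $G$ with $(z,Gz)\in\mathcal G'$ for $z\in L$. Then
$$\mathcal G'=\{(z,v):z\in L,\ v-Gz\in U\}.$$
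So $\Pi(v-Gz)$ has a constant value $\omega$ on $\mathcal G$, which proves (i).

Also $(A+BG)L\subset L$ and $BU\subset L$. In (ii), therefore, $z_h$ stays in $L$ and $(z_h,h^{(s)})\in\mathcal G'$. The assertion follows because $\mathcal G\subset\mathcal G_0$. □

We append (8) to (3) as the $2n$ rows
$$\Pi Gz-\Pi v\le-\omega,\qquad -\Pi Gz+\Pi v\le\omega,$$
and denote the resulting data by $\hat P,\hat Q,\hat d,\hat F$. By the two lemmas, $F$ and $\hat F$ have the same trajectories starting from $\theta$, on every interval.

## 3. The Adjoint System and Delayed Trajectories

An *adjoint quadruple* $(\alpha,\lambda,\psi,u^*)$ consists of

- a number $\alpha\in\{0,1\}$;
- a vector $\lambda$ of $m+2n$ nonnegative Borel measures on $(0,T]$, finite on every $[\tau,T]$ with $\tau>0$;
- a right-continuous function $\psi=(\psi_1,\dots,\psi_s):(0,T]\to\mathbb R^N$, of bounded variation on every such interval;
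- a function $u^*\in L^1([0,T];\mathbb R^N)$.

With $x^*=B^*\psi=\psi_s$, they are required to satisfy the equalities of measures

$$-d\psi=(A^*\psi+\alpha u^*)\,dt+\hat P^*\lambda,\qquad x^*dt=\hat Q^*\lambda\qquad\text{on }(0,T]. \tag{9}$$

To a quadruple we attach the linear functional
$$\ell(h)=\alpha\int_0^T\langle u^*,z_h\rangle\,dt+\langle\psi(T),z_h(T)\rangle$$
and, for each arc $x$, the scalar measure
$$\Gamma[x]=\langle\hat d-\hat Pz_x,\lambda\rangle+\langle x^*,x^{(s)}\rangle\,dt.$$
The latter gives a meaning to the product of the slack and $\lambda$ when $x^{(s)}$ is only integrable. If $x\in C^s$ and $\sigma_i[x]=0$ for $i\in E$, then (8) and (9) give
$$\Gamma[x]=\sum_{i\in I}\sigma_i[x]\lambda_i=:\langle\sigma[x],\lambda\rangle.$$

**Lemma 3.1.** *Let an adjoint quadruple be given, and let $x,h$ be arcs on $[\tau,T]$, where $0<\tau<T$.*

*(i) If $x^{(s)}\in\hat F(z_x)$ a.e., then $\Gamma[x]\ge0$ on $(\tau,T]$. If in addition $\sigma_i[x]\ge y$ a.e. for a continuous function $y$, then $\Gamma[x]\ge y\lambda_i$ there.*

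*(ii) One has*
$$\alpha\int_\tau^T\langle u^*,z_h\rangle\,dt+\langle\psi(T),z_h(T)\rangle-\langle\psi(\tau),z_h(\tau)\rangle=\big(\Gamma[x+h]-\Gamma[x]\big)((\tau,T]). \tag{10}$$

*Proof.* In (i) it is enough to prove the second assertion, since $y=0$ is allowed. Write $\lambda=\lambda^{\rm ac}dt+\lambda^{\rm sing}$. By (9), $x^*=\hat Q^*\lambda^{\rm ac}$ a.e. and $\hat Q^*\lambda^{\rm sing}=0$. The absolutely continuous part of $\Gamma[x]$ therefore has density
$$\langle\hat d-\hat Pz_x+\hat Qx^{(s)},\lambda^{\rm ac}\rangle\ge y\lambda_i^{\rm ac}.$$

Let $e_i$ be the $i$-th unit vector. The pairs $(z,\eta)$ for which $\hat Pz-\hat Qv+\eta e_i\le\hat d$ has a solution $v$ form a polyhedron, hence a closed set. It contains $(z_x(t),y(t))$ for almost all $t$, and so for all $t$. The density $p\ge0$ of $\lambda^{\rm sing}$ with respect to its variation satisfies $\hat Q^*p=0$. Consequently $\langle\hat d-\hat Pz_x,p\rangle\ge yp_i$, which proves (i).

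Formula (10) follows by integrating $d\langle\psi,z_h\rangle$ over $(\tau,T]$ and using (9). □

Since $\psi$ may be unbounded, we cannot simply let $\tau\to0$ in (10). Instead we delay the trajectories, a device used for neighboring feasible trajectories in [4]. For a function $g$ put $g_\tau(t)=g(t-\tau)$ for $t\ge\tau$. If $z_h(0)=0$, we extend $h_\tau$ by zero to $[0,\tau]$, which gives an arc on $[0,T]$.

**Lemma 3.2.** *Suppose that an adjoint quadruple satisfies*
$$\int_{(0,T]}t^{k_i}\,d\lambda_i<\infty,\qquad i\in I. \tag{11}$$
*Then, for every feasible $x$ and $0<\tau<T$,*
$$\ell\big((x-\bar x)_\tau\big)=\Gamma[x_\tau]((\tau,T])-\int_{(\tau,T]}\langle\bar\sigma_\tau,\lambda\rangle, \tag{12}$$
$$\ell(x-\bar x)\ge\Gamma[x]((0,T])-\int_{(0,T]}\langle\bar\sigma,\lambda\rangle. \tag{13}$$

*Proof.* The arcs $x_\tau$ and $\bar x_\tau$ have the same state $\theta$ at time $\tau$. Hence (12) is a case of (10).

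Let $\tau\to0$. The left side of (12) tends to $\ell(x-\bar x)$, because the states converge uniformly. We have $|\bar\sigma_i(t-\tau)|\le Ct^{k_i}$ for $\tau<t\le T$. By (11) and dominated convergence, the integral in (12) tends to the integral in (13).

The inclusion is autonomous, so $\Gamma[x_\tau]\ge0$ by Lemma 3.1. For fixed $r>0$ and $\tau<r$ it follows that
$$\Gamma[x_\tau]((\tau,T])\ge\Gamma[x_\tau]((r,T])\longrightarrow\Gamma[x]((r,T]).$$
Indeed, on $[r,T]$ the states converge uniformly, $x_\tau^{(s)}\to x^{(s)}$ in $L^1$, $\lambda$ is finite and $x^*$ is bounded. Letting $r\to0$ gives (13). □

## 4. Necessary and Sufficient Conditions of Optimality for Higher Order PDFIs

Let $\tilde x$ be feasible and $\tilde z=z_{\tilde x}$. A *multiplier* for $\tilde x$ is an adjoint quadruple satisfying

(a) the Euler–Lagrange condition, namely (9) with $u^*(t)\in\partial f(\tilde z(t),t)$ a.e.;

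(b) complementary slackness, $\Gamma[\tilde x]=0$;

(c) terminal transversality, $\psi(T)\in\alpha\,\partial\varphi_0(\tilde z(T))$;

(d) initial transversality, $\displaystyle\lim_{t\downarrow0}\langle\psi(t),\tilde z(t)-\bar z(t)\rangle=0$.

It is *normal* if $\alpha=1$. It is *abnormal* if $\alpha=0$ and $\lambda_i\ne0$ for some $i\in I$. Condition (d) is analogous to the transversality condition at infinity in infinite horizon control. It holds automatically if $\psi$ is bounded.

These conditions contain those of [6]. Given $x^*$ and $\lambda$ as in [6, Theorem 4.1], assign zero multipliers to the appended rows and put
$$\psi_j=(-1)^{s-j}x^{*(s-j)}+\sum_{k=j}^{s-1}(-1)^{k+j-1}P_k^*\lambda^{(k-j)},\qquad j=1,\dots,s.$$
Then (4) becomes (a), and the other conditions of that theorem become (b) and (c).

**Theorem 4.1.** *Let $\tilde x$ be a feasible trajectory of (PC).*

1. *If $\tilde x$ has a normal multiplier, it is optimal.*
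2. *If $\tilde x$ is optimal, it has a normal or an abnormal multiplier.*
3. *The trajectory $\tilde x$ has an abnormal multiplier if and only if* (H) *fails.*

*In particular, under* (H), *conditions* (a)–(d) *with $\alpha=1$ are necessary and sufficient for the optimality of $\tilde x$.*

*Proof.* We first restate (d). If (9) and (b) hold, then (10) gives
$$\int_{(\tau,T]}\langle\bar\sigma,\lambda\rangle=\ell(\bar x-\tilde x)+\langle\psi(\tau),\tilde z(\tau)-\bar z(\tau)\rangle+o(1),\qquad\tau\to0.$$
In view of (7), condition (d) is then equivalent to (11) together with

$$\int_{(0,T]}\langle\bar\sigma,\lambda\rangle=\ell(\bar x-\tilde x). \tag{14}$$

Combining (13) and (14), we find that every multiplier satisfies

$$\ell(x-\tilde x)\ge\Gamma[x]((0,T])\ge0\quad\text{for all feasible }x. \tag{15}$$

*Assertion 1.* For $\alpha=1$, conditions (a) and (c) give $J(x)-J(\tilde x)\ge\ell(x-\tilde x)$. Optimality follows from (15).

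*Assertion 2.* Under our assumptions, the functional $z\mapsto\int_0^Tf(z(t),t)\,dt$ is finite, convex and continuous on $C([0,T];\mathbb R^N)$. Its subgradients at $\tilde z$ are given by the integrable selections of $\partial f(\tilde z(t),t)$ [15]. By the Moreau–Rockafellar sum rule, there are such a selection $u^*$ and a vector $b\in\partial\varphi_0(\tilde z(T))$ for which
$$\ell_1(h):=\int_0^T\langle u^*,z_h\rangle\,dt+\langle b,z_h(T)\rangle$$
satisfies $\ell_1(x-\tilde x)\ge0$ for all feasible $x$.

Let $\mathcal H$ be the space of $h\in C^s$ that vanish near $0$ and satisfy $(Pz_h-Qh^{(s)})_i=0$ for $i\in E$. For $h\in\mathcal H$ put
$$g_i^h(t)=t^{-k_i}\sigma_i[\bar x+h](t),\qquad g_i^h(0)=c_i,\qquad i\in I.$$
Then $g^h\in Y:=C([0,T];\mathbb R^I)$. If all components of $g^h$ are positive, $\bar x+h$ is feasible. Hence the affine set
$$\{(\ell_1(\bar x+h-\tilde x),\,g^h):h\in\mathcal H\}\subset\mathbb R\times Y$$
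does not meet the open convex cone $\{(r,g):r<0,\ g>0\}$. Separation gives $\alpha\ge0$ and finite nonnegative measures $\Lambda_i$ on $[0,T]$, not all of these being zero, such that

$$\alpha\,\ell_1(\bar x+h-\tilde x)\ge\sum_{i\in I}\int_{[0,T]}g_i^h\,d\Lambda_i,\qquad h\in\mathcal H. \tag{16}$$

Normalize so that $\alpha\in\{0,1\}$. Define $\lambda^\circ=(\lambda_1,\dots,\lambda_m)$ on $(0,T]$ by $\lambda_i=t^{-k_i}\Lambda_i$ for $i\in I$ and $\lambda_i=0$ for $i\in E$. Since $\mathcal H$ is a linear space, (16) splits into

$$\alpha\,\ell_1(h)+\int_{(0,T]}\langle Pz_h-Qh^{(s)},\lambda^\circ\rangle=0,\qquad h\in\mathcal H, \tag{17}$$

$$\alpha\,\ell_1(\bar x-\tilde x)\ge\int_{(0,T]}\langle\bar\sigma,\lambda^\circ\rangle+\sum_{i\in I}c_i\Lambda_i(\{0\}). \tag{18}$$

Let $\psi$ be the right-continuous solution on $(0,T]$ of the linear equation

$$-d\psi=\big((A+BG)^*\psi+\alpha u^*\big)dt+(P-QG)^*\lambda^\circ,\qquad\psi(T)=\alpha b. \tag{19}$$

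Put $x^*=B^*\psi$ and $\nu=x^*dt-Q^*\lambda^\circ$. Take a continuous $w:[0,T]\to U$ vanishing near $0$. The corresponding arc $h$ of Lemma 2.2(ii) belongs to $\mathcal H$. Integrating $d\langle\psi,z_h\rangle$ and using (19), we get
$$\alpha\,\ell_1(h)+\int_{(0,T]}\langle(P-QG)z_h,\lambda^\circ\rangle=\int_0^T\langle x^*,w\rangle\,dt.$$
Comparison with (17) shows that $\int\langle w,\nu\rangle=0$. Thus $\nu=\Pi\nu$.

Assign the positive and negative parts of $\nu$ to the appended rows, and set $\lambda=(\lambda^\circ,\nu^+,\nu^-)$. Then
$$\hat Q^*\lambda=Q^*\lambda^\circ+\nu=x^*dt,\qquad\hat P^*\lambda=P^*\lambda^\circ+G^*\nu,$$
so (19) becomes (9). Conditions (a), (c) and (11) hold, and $\ell=\alpha\ell_1$.

Now add (18) to inequality (13) for $x=\tilde x$. The result is
$$0\ge\Gamma[\tilde x]((0,T])+\sum_{i\in I}c_i\Lambda_i(\{0\}).$$
All terms on the right are nonnegative, so they vanish and (18) is an equality. This gives (b) and (14), and hence (d). Moreover, no $\Lambda_i$ has mass at $0$. If $\alpha=0$, some $\lambda_i$ with $i\in I$ is therefore nonzero.

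*Assertion 3.* Suppose that (H) fails. Then no $g^h$ is positive, since otherwise $\bar x+h$ would satisfy (H). Separation in $Y$ gives (16) with $\alpha=0$ and $\Lambda\ne0$. The argument after (16) did not use optimality. With any choice of the subgradients $u^*$ and $b$, it produces an abnormal multiplier.

Conversely, suppose that (H) holds and an abnormal multiplier exists. Then $\ell=0$, and (15) gives $\Gamma[x^0]=0$. So, for $i\in I$, we have $\sigma_i[x^0](t)=0$ for $\lambda_i$-almost every $t$. By (H), $\sigma_i[x^0]$ vanishes on all of $[0,t]$ for each such $t$. Hence $\Gamma[x^0_\tau]=0$ on $(\tau,T]$, and (12) yields
$$\sum_{i\in I}\int_{(\tau,T]}\bar\sigma_i(t-\tau)\,d\lambda_i(t)=0,\qquad0<\tau<T.$$
Let $t_1>0$ be the largest point in the support of $\sum_{i\in I}\lambda_i$. Choose $\tau$ with $\max\{0,t_1-t_0\}<\tau<t_1$. By (7), all integrands are positive on $(\tau,t_1]$, and this interval has positive mass. This is a contradiction. □

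The existence of an abnormal multiplier does not in itself exclude a normal one. The next theorem shows that, whenever (H) fails, the normal conditions do fail after the introduction of two variables that place no restriction on $x$.

**Theorem 4.2.** *For $1\le i\le m$, adjoin to (2) two scalar unknowns $y,y_1$ with zero initial values and the constraints*
$$0\le y\le\sigma_i[x],\qquad y'=y_1. \tag{20}$$
*Condition* (H) *holds if and only if, for each of these enlarged systems and every cost of the form (1), every optimal trajectory has a normal multiplier. If* (H) *fails, there is a linear cost for which even* (a)–(c) *cannot hold with $\alpha=1$ at some optimal trajectory.*

*Proof.* If $x^0$ satisfies (H), then $(x^0,0,0)$ satisfies it for the enlarged system, and Theorem 4.1 applies.

Suppose that (H) fails. Take an abnormal multiplier of the original problem, an index $i\in I$ with $\lambda_i\ne0$, and a point $t_1>0$ in the support of $\lambda_i$. Let $(x,y,y_1)$ be feasible for the enlarged system. By (15) and Lemma 3.1, $0\le y\lambda_i\le\Gamma[x]=0$. Hence $y(t_1)=0$.

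Put $\kappa(t)=-(t_1-t)^{-1/2}$ for $t<t_1$, and $\kappa(t)=0$ otherwise. Since $y\in C^1$ and $y(0)=y(t_1)=0$,
$$\int_0^T\kappa y_1\,dt=\frac12\int_0^{t_1}(t_1-t)^{-3/2}y\,dt\ge0.$$
Every feasible $(x,0,0)$ therefore minimizes this cost.

Along $(\bar x,t^{N+1},(N+1)t^N)$, both inequalities in (20) are strict for small $t>0$. By Lemma 2.1(ii), they do not belong to the set $E$ of the enlarged system. Thus, for every $\eta\in C_c^\infty(0,t_1)$, the arc $(x,\eta,\eta')$ satisfies all equalities indexed by that set. By Lemma 2.2 it also satisfies the appended equations.

Suppose that (a)–(c) hold at $(x,0,0)$ with $\alpha=1$. Let $\lambda_-$ and $\lambda_+$ be the measures attached to the lower and upper bounds on $y$. By (10),
$$\frac12\int_0^{t_1}(t_1-t)^{-3/2}\eta\,dt=\int\eta\,d(\lambda_--\lambda_+).$$
So $\lambda_-$ has infinite mass on $[t_1/2,t_1]$, a contradiction. □

The singularity of a multiplier at $t=0$ is controlled by the dimension.

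**Proposition 4.3.** *Every multiplier satisfies $\int t^{N}d\lambda_i<\infty$ for $i\in I$. If $\tilde x^{(s)}$ is essentially bounded, then $\int t^{\max\{k_i-1,0\}}d\lambda_i<\infty$, and in particular $\int t^{N-1}d\lambda_i<\infty$.*

*Proof.* The first assertion follows from (11) and $k_i\le N$. For the second, put $h=\tilde x-\bar x$, and set $\bar\sigma_\tau=0$ on $(0,\tau]$. The function $z_h$ is Lipschitz, so (12) and (14) give
$$\int_{(0,T]}\Big\langle\frac{\bar\sigma-\bar\sigma_\tau}{\tau},\lambda\Big\rangle\le\frac{\ell(h_\tau)-\ell(h)}{\tau}\le C.$$
For small $\tau$ the difference quotients are uniformly bounded below. If $k_i=0$, the measure $\lambda_i$ is finite. If $k_i\ge1$, the $i$-th quotient is nonnegative on $(0,t_0]$. Fatou's lemma and (7) complete the proof. □

We now verify (H). A polyhedron $K\subset\operatorname{dom}F$ is called *viable* if it satisfies Nagumo's tangency condition

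$$(Az+BF(z))\cap T_K(z)\ne\emptyset\quad\text{for all }z\in K, \tag{21}$$

where $T_K(z)$ is the tangent cone. No velocity is required to point strictly inward. If $\theta$ is an equilibrium, that is, $0\in A\theta+BF(\theta)$, then $K=\{\theta\}$ is viable.

**Corollary 4.4.** *Suppose that $T\le t_0$, or that $\theta$ belongs to a viable polyhedron and $T$ is arbitrary. Then* (H) *holds, so a feasible trajectory is optimal if and only if it has a normal multiplier. If $\operatorname{dom}F$ itself is viable, condition* (d) *may be omitted.*

*Proof.* For $T\le t_0$ take $x^0=\bar x$. For a viable polyhedron $K$ we use the vertex construction from the theory of invariant sets [5]. Write
$$K=\operatorname{conv}\{g_j:j\in\mathcal V\}+K_\infty,\qquad K_\infty=\operatorname{cone}\{g_j:j\in\mathcal R\},$$
with finite disjoint index sets. For $j\in\mathcal V$, (21) gives $v_j\in F(g_j)$ with $Ag_j+Bv_j\in\mathbb R_+(K-g_j)$.

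For $j\in\mathcal R$ we claim that there is $v_j$ with
$$Pg_j-Qv_j\le0,\qquad Ag_j+Bv_j\in K_\infty+\mathbb Rg_j.$$
Otherwise, strict separation of disjoint polyhedra gives a linear form $q$ that is nonpositive on $K_\infty+\mathbb Rg_j$ and positive on $V=\{Ag_j+Bv:Pg_j-Qv\le0\}$. (If $V$ is empty, take $q=0$.) This form attains its maximum over $K$ along a ray $z+\rho g_j$, $\rho\ge0$. By (21), the coordinate $\rho$ is unbounded above on the polyhedron
$$\{(\rho,v):\rho\ge0,\ v\in F(z+\rho g_j),\ q(A(z+\rho g_j)+Bv)\le0\}.$$
So this polyhedron has a recession direction $(1,v)$. Then $Ag_j+Bv\in V$ and $q(Ag_j+Bv)\le0$, a contradiction.

Consequently $Ag_j+Bv_j=\sum_lM_{lj}g_l$ for all $j$, where $M_{lj}\ge0$ for $l\ne j$ and $\sum_{l\in\mathcal V}M_{lj}=0$. Write $\theta=\sum_ja_j(0)g_j$ with $a(0)\ge0$ and $\sum_{j\in\mathcal V}a_j(0)=1$, and put $a(t)=e^{tM}a(0)$. Then $a(t)\ge0$ and $\sum_{j\in\mathcal V}a_j(t)=1$. For large $c$, every function $e^{ct}a_j(t)$ is nondecreasing.

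The functions $z=\sum a_jg_j$ and $v=\sum a_jv_j$ satisfy $z'=Az+Bv$. They define a smooth trajectory whose slacks are fixed nonnegative linear combinations of the $a_j$. This proves (H).

Finally, let $K=\operatorname{dom}F$ be viable, let (a)–(c) hold with $\alpha=1$, and let $x$ be feasible. Near $\theta$, the polyhedron $K$ coincides with $\theta+T_K(\theta)$. So, for small $\tau$,
$$\tilde z(\tau)=(1-\varepsilon_\tau)\theta+\varepsilon_\tau\theta^\tau,\qquad0\le\varepsilon_\tau\to0,$$
where $\theta^\tau$ lies in a fixed polytope contained in $K$. Convex combinations of trajectories from its vertices give trajectories $y^\tau$ from $\theta^\tau$ with uniformly bounded states.

Let $x^\tau$ equal $\tilde x$ on $[0,\tau]$, and equal $(1-\varepsilon_\tau)x(t-\tau)+\varepsilon_\tau y^\tau(t-\tau)$ afterwards. This is a feasible trajectory. By (10) and (b),
$$J(x^\tau)-J(\tilde x)\ge\ell(x^\tau-\tilde x)=\Gamma[x^\tau]((\tau,T])\ge0.$$
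Since $z_{x^\tau}\to z_x$ uniformly, $J(x)\ge J(\tilde x)$. □

For interior trajectories we obtain a converse to the theorem of [6], with (4) understood as the system (9). This special case is also accessible through the theory of Lipschitz inclusions [18].

**Corollary 4.5.** *Let $\tilde x$ be feasible, with $\tilde z(t)\in\operatorname{int}\operatorname{dom}F$ for all $t\in[0,T]$. Then $\tilde x$ is optimal if and only if* (a)–(c) *hold for the original data $P,Q,d$, with $\alpha=1$, $\psi$ absolutely continuous on $[0,T]$, and $\lambda$ having a bounded density.*

*Proof.* Sufficiency follows from Theorem 4.1. For necessity we first show that $\hat F=F$.

The affine hull of the graph of $F$ projects onto $\mathbb R^N$, and the relative interior of the graph contains a point $(\theta,v_0)$. Choose an affine map $v(z)$ whose graph lies in this hull and for which $v(\theta)=v_0$. The solution of $x^{(s)}=v(z_x)$ from $\theta$ stays in the relative interior for a short time. By Lemma 2.1(ii), the rows in $E$ are therefore active on the whole graph. In the proof of Lemma 2.2 we then have $L_0=\mathbb R^N$ and $\mathcal G=\mathcal G_0$. So (8) holds on the graph, and $\hat F=F$.

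Take a normal or abnormal multiplier. Call a vector $p\ge0$ *trivial* if $\hat P^*p=0$, $\hat Q^*p=0$ and $\langle\hat d,p\rangle=0$. Pairing such a vector with the slack of $\bar x$ at $t_0$ shows that $p_i=0$ for $i\in I$.

Let $p(t)$ be the density of $\lambda^{\rm sing}$ with respect to its variation. For almost every $t$ with respect to that measure, the function $z\mapsto\langle\hat d-\hat Pz,p(t)\rangle$ is nonnegative on $\operatorname{dom}F$ and, by (b), vanishes at the interior point $\tilde z(t)$. So $p(t)$ is trivial, and $\lambda^{\rm sing}$ can be deleted.

By (b), for almost every $t$ the vector $(\hat P^*\lambda^{\rm ac},-x^*)$ is normal to the graph of $F$ at $(\tilde z,\tilde x^{(s)})$. By Hoffman's bound [10], $F$ is Lipschitz on its domain. Since $\tilde z(t)$ is interior, it follows that $|\hat P^*\lambda^{\rm ac}|\le C|x^*|$. Equation (9) and Gronwall's inequality now show that $\psi$ is bounded and absolutely continuous on $[0,T]$.

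If $\alpha=0$, the same inequality gives $\psi=0$. Then $\lambda^{\rm ac}(t)$ is trivial a.e., contrary to abnormality. Thus $\alpha=1$.

Finally, express the bounded normal vector above as a nonnegative combination of linearly independent active rows of $(P,-Q)$. There are finitely many choices of rows, so the coefficients can be taken measurable and bounded. □

## 5. Examples

The first two examples show that Corollary 4.4 is false if finite measures are required, both for equilibria and for viable domains. The first is in the spirit of Dubovitskii's example of a degenerate maximum principle (see [1]).

**Example 5.1.** Let $n=1$, $s\ge2$, $T=1$ and $\theta=0$, with constraints $x\ge0$ and $|x^{(s)}|\le1$. For $1\le\beta<s$ consider
$$J(x)=\int_0^1\kappa(t)x^{(s-1)}(t)\,dt,\qquad\kappa(t)=\int_t^1\frac{(r-t)^{s-2}}{(s-2)!}\,r^{-\beta}dr.$$
The function $\kappa$ is integrable. Taylor's formula and Fubini's theorem give $J(x)=\int_0^1t^{-\beta}x(t)\,dt$, so the equilibrium $\tilde x=0$ is optimal.

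We may take $\bar x=t^s/(2\,s!)$, and $E=\emptyset$. By (b), the measures attached to $|x^{(s)}|\le1$ vanish. Formula (10), applied to $h$ vanishing near $0$, shows that the measure attached to $x\ge0$ in a normal multiplier is $t^{-\beta}dt$. Its mass is infinite. Since $\beta$ may be arbitrarily close to $s=N$, the exponent $N-1$ in Proposition 4.3 cannot be lowered.

**Example 5.2.** Let $s=1$, $n=5$, $T=1$ and $\theta=0$, with constraints
$$x_1\ge0,\quad x_1'\ge0,\quad x_2'=x_1,\quad0\le x_3\le x_2,\quad x_5'\ge|x_4+x_3'|.$$
The domain is viable, since $(0,x_1,0,0,|x_4|)$ is an admissible tangent velocity. Put $g(t)=t^2\sin(\pi\log_2t)$, with $g(0)=0$, and take the polyhedral cost
$$J(x)=\int_0^1|x_4-g|\,dt+x_5(1)+2x_1(1).$$
On each interval $(2^{-k-1},2^{-k})$ the function $g$ has constant sign. Every feasible trajectory satisfies $0\le x_3(t)\le t\,x_1(1)$. Hence
$$J(x)\ge\int_0^1|g+x_3'|\,dt+2x_1(1)\ge\int_0^1|g|\,dt-\sum_{k\ge0}2^{-k}x_1(1)+2x_1(1)=\int_0^1|g|\,dt.$$
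So $\tilde x=(0,0,0,g,\int_0^t|g|)$ is optimal.

The trajectory $(t,t^2/2,t^2/4,0,t)$ shows that $x_2'=x_1$ is the only hidden equality, and (8) merely repeats it. Take any normal multiplier, and let $\lambda_\pm$ be attached to $\pm(x_4+x_3')\le x_5'$. By (9) and (c),
$$\lambda_++\lambda_-=x_5^*\,dt=dt,\qquad x_3^*\,dt=\lambda_--\lambda_+.$$
Condition (b) forces $x_3^*=-\operatorname{sign}g$ a.e. Thus the adjoint arc has infinite variation near $0$, although the cost is of the kind considered in [6] and is continuous in time.

**Example 5.3.** The appended equations cannot be omitted. Let $n=1$, $s=2$ and $\theta=0$, with constraints $x\le0$, $-x\le0$ and cost $x'(T)$. The only feasible trajectory is $x=0$. For the original rows, $Q=P_1=0$, so (9) makes $x^*$ continuous and zero a.e. But (c) with $\alpha=1$ requires $x^*(T)=1$. Here (8) is the equation $x''=0$, which permits $x^*\equiv1$.

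**Example 5.4.** Let $n=1$, $s=2$ and $\theta=(1/2,-1)$, with constraints $x\ge0$, $x''\le1$ and cost $x'(T)$. Here $E=\emptyset$. For $T<1$, the trajectory $(1-t)^2/2$ satisfies (H). For $T=1$ it is the only feasible trajectory, and it makes a new contact at $t=1$. By (9), $x^*$ is continuous and nonpositive, whereas a normal multiplier would have $x^*(1)=1$. So the normal conditions fail at the first horizon at which (H) fails, even without auxiliary variables.

## 6. Conclusions

For polyhedral inclusions of any order with constant coefficients, fixed initial values and a free right endpoint, the sufficient conditions of [6] extend to conditions that characterize optimality under (H). They apply to boundary trajectories and to general convex costs. Condition (H) is the exact criterion for the absence of abnormal multipliers, and it is automatic for short horizons, viable domains and equilibrium initial values. When it fails, the normal conditions remain sufficient, but Theorem 4.2 and Example 5.4 show that they are no longer necessary in general.

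## References

[1] A.V. Arutyunov, Optimality Conditions: Abnormal and Degenerate Problems, Kluwer, Dordrecht, 2000.

[2] A.V. Arutyunov, S.M. Aseev, Investigation of the degeneracy phenomenon of the maximum principle for optimal control problems with state constraints, SIAM J. Control Optim., 35 (1997), 930–952.

[3] J.A. Becerril, K.L. Cortez, Nondegeneracy conditions for control problems with nonregular mixed constraints, arXiv:2608.13834 (2026).

[4] P. Bettiol, H. Frankowska, R.B. Vinter, $L^\infty$ estimates on trajectories confined to a closed subset, J. Differential Equations, 252 (2012), 1912–1933.

[5] F. Blanchini, Set invariance in control, Automatica, 35 (1999), 1747–1767.

[6] S. Demir Sağlam, E.N. Mahmudov, Optimality conditions for higher order polyhedral discrete and differential inclusions, Filomat, 34:13 (2020), 4533–4553.

[7] A.V. Dmitruk, N.P. Osmolovskii, Local minimum principle for an optimal control problem with a nonregular mixed constraint, arXiv:2202.01707 (2022).

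[8] M.M.A. Ferreira, R.B. Vinter, When is the maximum principle for state constrained problems nondegenerate?, J. Math. Anal. Appl., 187 (1994), 438–467.

[9] W.P.M.H. Heemels, J.M. Schumacher, S. Weiland, The rational complementarity problem, Linear Algebra Appl., 294 (1999), 93–135.

[10] A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards, 49 (1952), 263–265.

[11] R.G. Jeroslow, Asymptotic linear programming, Operations Research, 21 (1973), 1128–1141.

[12] E.N. Mahmudov, Approximation and Optimization of Discrete and Differential Inclusions, Elsevier, Boston, 2011.

[13] E.N. Mahmudov, Mathematical programming and polyhedral optimization of second order discrete and differential inclusions, Pacific J. Optim., 11:3 (2015), 511–525.

[14] E.N. Mahmudov, Optimization of boundary value problems for higher order differential inclusions and duality, Optim. Lett., 16 (2022), 695–712.

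[15] R.T. Rockafellar, Integrals which are convex functionals, II, Pacific J. Math., 39 (1971), 439–469.

[16] R.T. Rockafellar, State constraints in convex control problems of Bolza, SIAM J. Control, 10 (1972), 691–715.

[17] E. Shindin, G. Weiss, Structure of solutions for continuous linear programs with constant coefficients, arXiv:1403.2186 (2014).

[18] R.B. Vinter, Optimal Control, Birkhäuser, Boston, 2000.

[19] W.M. Wonham, Linear Multivariable Control: A Geometric Approach, 3rd ed., Springer, New York, 1985.

[20] U. Yıldırım, D.I. Mastaliyeva, E.N. Mahmudov, Optimization of Lagrange problem with higher-order differential inclusion and special boundary-value conditions, Demonstratio Math. (2025), doi:10.1515/dema-2025-0106.
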